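\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,float}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\hC}{\widehat{\mathbf{C}}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\CP}{\mathcal{C}_{\mathbb{P}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\heta}{\widehat{\eta}}
\newcommand{\topk}{\operatorname{top}_k}

\title{Elementary proofs of optimality and consistency for\\
multi-label classification with macro-at-$k$ metrics}
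\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-label classifiers that output exactly $k$ labels per instance and are
scored by a non-linear function of their confusion tensor. \citet{S24} showed that an
optimal classifier exists and is a top-$k$ rule, and that a plug-in Frank-Wolfe
algorithm is consistent. We give short, self-contained proofs of both theorems under the
original assumptions. The consistency proof needs no VC theory. The state of the
algorithm is a list of fractions with a known common denominator, so every classifier it
can build lies in a small finite family, and Hoeffding's inequality suffices. The proof
for the optimal classifier needs no functional analysis, only a perturbation of the gain
tensor and dominated convergence.
\end{abstract}

\section{Introduction}

Many prediction systems must fill a fixed number of slots, and are expected to serve
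rare labels as well as frequent ones. Macro-at-$k$ metrics express both demands: a binary
metric is averaged over the $m$ labels, and each instance receives exactly $k$ of them.
The metric does not split over instances, and the budget does not split over labels.

\citet{S24} proved two main theorems about this problem, for general functions of the
label-wise confusion matrices. Their Theorem~4.4 says that an optimal classifier exists
and ranks the labels by affine functions of their conditional probabilities. Their
Theorem~5.1 bounds the regret of a Frank-Wolfe algorithm. We reprove both, with the same
numbering and for the same algorithm. Table~\ref{tab:tools} compares the tools.

The principal simplification concerns generalization. The algorithm evaluates many
adaptively chosen classifiers on one sample. Earlier analyses deal with this by uniform
convergence over \emph{all} affine scoring rules, which calls for a VC-dimension bound.
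However, the algorithm remembers its past only through one empirical confusion tensor.
After $i$ steps on $n$ examples, the $4m$ entries of that tensor are fractions with
denominator $n(1+\dots+i)$. The next classifier is therefore one of
$(2ni)^{O(m)}$ candidates known in advance, and a union bound over them already gives
the required rate.

\begin{table}[H]
\caption{Ingredients of the original proofs and of the present ones.}
\label{tab:tools}
\centering\small
\begin{tabular}{p{0.17\linewidth}p{0.43\linewidth}p{0.3\linewidth}}
\toprule
Step & \citet{S24} & This paper\\
\midrule
Optimal classifier & Reduction to functions of the marginals, continuity and closedness
in $L^2$, Banach--Alaoglu, Hahn--Banach & One perturbation, dominated convergence\\[3pt]
Generalization & Encoding as a threshold network, Baum--Haussler bound, VC uniform
convergence & A common denominator, Hoeffding's inequality\\[3pt]
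Optimization & Two lemmas on the linear step, curvature bound, Jaggi's theorem
& One telescoping sum, written out\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

Optimal rules and consistent algorithms for confusion-matrix metrics were developed for
binary problems \citep{K14} and for multi-class problems \citep{R15,N15,N22}. The latter
papers optimize over the set of feasible confusion matrices with the method of
\citet{FW56}, and \citet{S24} extend this approach to budgeted multi-label prediction.
These Frank-Wolfe analyses rest on uniform convergence over the whole class of plug-in
rules. The online analysis of \citet{K24} concerns a different algorithm, which sees each
example once, and gives a guarantee in expectation.

Obtaining generalization from a short description goes back to Occam's razor
\citep{B87}; \citet{D15} develop the principle for adaptive reuse of a holdout set. The
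use closest to ours is that of \citet{C19}, who round Lagrange multipliers to a finite
cover so that an oracle can return only finitely many models. Our observation is that
fixed-step Frank-Wolfe on confusion tensors is discrete already, so the principle applies
without any rounding. We have not seen it used in this way.

The remaining ideas are known. Maximizing over the closure of the feasible set, and then
showing that the linearized problem has a unique solution there, is the plan of
\citet{R15}. Our proof of uniqueness spells out a standard fact of convex analysis: where
the support function is differentiable, the exposed face is a single point
\citep[Section~25]{R70}. The Frank-Wolfe recursion with an inexact linear step is as in
\citet{J13}, and the view of the iterate as an average with weights $1,2,\dots$ appears,
for example, in \citet{A18}. None of these results is assumed below.

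\section{Problem statement}

Fix integers $1\le k\le m$. Let $(x,y)\sim\mathbb{P}$ take values in
$\mathcal{X}\times\{0,1\}^m$, and put $\eta(x)=\E[y\mid x]$. A \emph{classifier} is a
measurable map
\[
h\colon\mathcal{X}\to\Delta_m^k=\{v\in[0,1]^m:\|v\|_1=k\},
\]
where $h_j(x)$ is the probability that label $j$ is among the $k$ predicted ones. It is
\emph{deterministic} if its values lie in $\{0,1\}^m$. The convex set of all classifiers
is denoted by $\Hs$. The \emph{confusion tensor} $\C(h)\in[0,1]^{m\times2\times2}$
consists of the matrices
\begin{equation}\label{eq:C}
C^j(h)=\E\begin{pmatrix}(1-y_j)(1-h_j(x))&(1-y_j)h_j(x)\\
y_j(1-h_j(x))&y_jh_j(x)\end{pmatrix},\qquad j=1,\dots,m,
\end{equation}
with rows and columns indexed by $0,1$. Dot products and norms of tensors are entrywise.
Conditioning on $x$, and omitting it from the notation, we get for $h,g\in\Hs$
\begin{equation}\label{eq:diff}
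C^j(h)-C^j(g)=\E\left[(h_j-g_j)
\begin{pmatrix}-(1-\eta_j)&1-\eta_j\\-\eta_j&\eta_j\end{pmatrix}\right].
\end{equation}
The matrix on the right has $1$-norm $2$, and hence
\begin{equation}\label{eq:diam}
\|\C(h)-\C(g)\|_1\le2\,\E\|h-g\|_1\le4k.
\end{equation}

The map $h\mapsto\C(h)$ is affine, so the feasible set $\CP=\{\C(h):h\in\Hs\}$ is convex.
Its closure $\K$ is convex and compact. A \emph{metric} is a real function $\Psi$ of the
confusion tensor; a macro-average has the form $m^{-1}\sum_j\psi(C^j)$. We write
$\Psi(h)=\Psi(\C(h))$ and $\Psi^\star=\sup_{h\in\Hs}\Psi(h)$. The \emph{regret} of $h$ is
$\Delta\Psi(h)=\Psi^\star-\Psi(h)$.

\section{The optimal classifier}

We begin with linear metrics. A gain tensor $\G\in\R^{m\times2\times2}$ assigns to
$p\in\R^m$ the vector of scores
\[
s_\G(p)=(a_jp_j+b_j)_{j=1}^m,\qquad
a_j=G^j_{00}+G^j_{11}-G^j_{01}-G^j_{10},\qquad b_j=G^j_{01}-G^j_{00},
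\]
which is linear in $\G$. Let $\topk(s)\in\{0,1\}^m$ mark $k$ largest entries of $s$, with
any measurable rule for ties. The following is Theorem~4.1 of \citet{S24}; for
completeness it is proved in Appendix~\ref{app:linear}.

\begin{theorem}\label{thm:linear}
For all $h,g\in\Hs$,
\begin{equation}\label{eq:linear}
\G\cdot(\C(h)-\C(g))=\E\big[s_\G(\eta)\cdot(h-g)\big].
\end{equation}
The vector $\topk(s)$ maximizes $s\cdot v$ over $v\in\Delta_m^k$. Consequently, the
classifier $\topk(s_\G(\eta))$ maximizes $\G\cdot\C(h)$ over $\Hs$.
\end{theorem}

For non-linear metrics we use the two assumptions of the original theorem.

\begin{assumption}\label{as:density}
The random vector $\eta(x)$ has a Lebesgue density on $[0,1]^m$.
\end{assumption}

\begin{assumption}\label{as:monotone}
At every $\C\in\K$ the metric $\Psi$ is differentiable, and for every label $j$,
\[
\nabla_{C^j}\Psi(\C)\cdot\begin{pmatrix}1&-1\\-1&1\end{pmatrix}>0.
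\]
In other words, the gain tensor $\nabla\Psi(\C)$ has all slopes $a_j$ positive.
\end{assumption}

\begin{theorem}\label{thm:optimal}
Under Assumptions~\ref{as:density} and~\ref{as:monotone}, some $\C^\star\in\CP$ satisfies
$\Psi(\C^\star)=\Psi^\star$. For any such $\C^\star$ and $\G=\nabla\Psi(\C^\star)$, every
maximizer of $\G\cdot\C(h)$ over $\Hs$ is also a maximizer of $\Psi(h)$ over $\Hs$.
\end{theorem}

\noindent\emph{Outline (full proof in Appendix~\ref{app:optimal}).}
A maximizer of $\Psi$ on $\K$ also maximizes the linear function given by its gradient
$\G$. The scores $s_\G(\eta)$ almost surely have no ties, so the confusion tensor of the
top-$k$ rule is continuous at $\G$. Tilting $\G$ towards any linear maximizer in $\K$
then shows that this maximizer is the tensor of the top-$k$ rule. We never need to know
whether $\CP$ is closed.

\section{Consistent algorithms}

An i.i.d.\ sample from $\mathbb{P}$ is split into parts $S_1$ and $S_2$. Put $n=|S_2|$;
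for a split in fixed proportions, using the total sample size instead changes only
constants. The empirical tensor $\hC(h)$ is given by \eqref{eq:C} with the expectation
replaced by the average over $S_2$. It too is affine in $h$.

Algorithm~\ref{alg:fw} is the procedure covered by the consistency theorem of
\citet{S24}.\footnote{Their experiments use a line search. Their theorem, like ours, is
for the fixed steps $2/(i+1)$; see their Appendix~D.} Ties may be resolved by any
measurable rule chosen before $S_2$ is seen, and the rule may depend on $x$, $i$ and
$\G_i$.

\begin{algorithm}[H]
\caption{Fixed-step Frank-Wolfe for prediction at $k$}
\label{alg:fw}
\begin{algorithmic}[1]
\Require Samples $S_1,S_2$, number of iterations $T\ge1$
\State Fit an estimate $\heta\colon\mathcal{X}\to\R^m$ of $\eta$ on $S_1$
\State Choose a deterministic classifier $h^0$ without using $S_2$, and set $f^0\gets h^0$
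\For{$i=1,\dots,T$}
\State $\G_i\gets\nabla\Psi(\hC(f^{i-1}))$
\State $h^i\gets\topk(s_{\G_i}(\heta))$
\State $f^i\gets(1-\alpha_i)f^{i-1}+\alpha_ih^i$, where $\alpha_i=2/(i+1)$
\EndFor
\State \Return the mixture $f^T$
\end{algorithmic}
\end{algorithm}

As usual, $\Psi$ is \emph{$\beta$-smooth} for the $1$-norm if
$\|\nabla\Psi(\C)-\nabla\Psi(\C')\|_\infty\le\beta\|\C-\C'\|_1$ for all $\C,\C'$. For
$\delta\in(0,1]$ set
\begin{equation}\label{eq:eps}
\varepsilon=\sqrt{\frac{9m\log(2nT)+\log(1/\delta)}{2n}}.
\end{equation}

\begin{theorem}[Consistency of Frank-Wolfe]\label{thm:fw}
Let $\Psi\colon[0,1]^{m\times2\times2}\to\R$ be $L$-Lipschitz and $\beta$-smooth for the
$1$-norm, and concave on $\CP$. With probability at least $1-\delta$,
\begin{equation}\label{eq:explicit}
\Delta\Psi(f^T)\le4L\,\E_x\|\eta(x)-\heta(x)\|_1+16\beta km\,\varepsilon
+\frac{32\beta k^2}{T+1}.
\end{equation}
In particular, for $T=\kappa n$, with $L$, $\beta$ and $\kappa$ regarded as constants,
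\begin{equation}\label{eq:original}
\Delta\Psi(f^T)\le\mathcal{O}\big(\E_x\|\eta(x)-\heta(x)\|_1\big)
+\widetilde{\mathcal{O}}\left(m^2\sqrt{\frac{m\log m\log n-\log\delta}{n}}\right)
+\frac{8\beta m}{\kappa n+2}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:original} is the bound as stated by \citet{S24}. The proof, in
Appendix~\ref{app:fw}, runs the Frank-Wolfe recursion on the population tensors
$\C(f^i)$. The linear step is inexact because $\heta$ replaces $\eta$, and because the
gradient is taken at an empirical tensor. Identity \eqref{eq:linear} controls the first
error. The second is controlled by the next lemma, which is the only probabilistic step.

\begin{lemma}[Few possible classifiers]\label{lem:count}
Given $S_1$ and $h^0$, there is a family $\F$ of at most $(T+1)(nT^2+1)^{4m}$
deterministic classifiers that contains $h^0,\dots,h^T$ for every value of $S_2$.
Consequently, with probability at least $1-\delta$,
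\begin{equation}\label{eq:event}
\|\C(f^i)-\hC(f^i)\|_1\le4m\varepsilon\qquad\text{for all }0\le i\le T.
\end{equation}
\end{lemma}

\section{Conclusions}

Both main theorems on macro-at-$k$ metrics follow from one linear identity, together with
dominated convergence for the first and Hoeffding's inequality for the second. The
resulting regret bound has explicit constants. The counting lemma uses nothing about
top-$k$ rules except that their predictions are binary. It therefore holds for any other
fixed procedure that turns a gain tensor into a deterministic classifier, with no new
capacity bound required.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2018)]{A18}
J.~Abernethy, K.~A. Lai, K.~Y. Levy, and J.-K. Wang.
Faster rates for convex-concave games. In \emph{COLT}, 2018. arXiv:1805.06792.

\bibitem[Blumer et~al.(1987)]{B87}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
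Occam's razor. \emph{Information Processing Letters}, 24(6):377--380, 1987.

\bibitem[Cotter et~al.(2019)]{C19}
A.~Cotter, M.~Gupta, H.~Jiang, N.~Srebro, K.~Sridharan, S.~Wang, B.~Woodworth, and S.~You.
Training well-generalizing classifiers for fairness metrics and other data-dependent
constraints. In \emph{ICML}, 2019. arXiv:1807.00028.

\bibitem[Devroye et~al.(1996)]{DGL96}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Dwork et~al.(2015)]{D15}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth.
Generalization in adaptive data analysis and holdout reuse. In \emph{NIPS}, 2015.
arXiv:1506.02629.

\bibitem[Frank and Wolfe(1956)]{FW56}
M.~Frank and P.~Wolfe. An algorithm for quadratic programming.
\emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem[Hoeffding(1963)]{H63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
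\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jaggi(2013)]{J13}
M.~Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization.
In \emph{ICML}, 2013.

\bibitem[Kot{\l}owski et~al.(2024)]{K24}
W.~Kot{\l}owski, M.~Wydmuch, E.~Schultheis, R.~Babbar, and K.~Dembczy\'nski.
A general online algorithm for optimizing complex performance metrics.
In \emph{ICML}, 2024. arXiv:2406.14743.

\bibitem[Koyejo et~al.(2014)]{K14}
O.~Koyejo, N.~Natarajan, P.~Ravikumar, and I.~S. Dhillon.
Consistent binary classification with generalized performance metrics.
In \emph{NIPS}, 2014.

\bibitem[Narasimhan et~al.(2015)]{N15}
H.~Narasimhan, H.~G. Ramaswamy, A.~Saha, and S.~Agarwal.
Consistent multiclass algorithms for complex performance measures. In \emph{ICML}, 2015.

\bibitem[Narasimhan et~al.(2022)]{N22}
H.~Narasimhan, H.~G. Ramaswamy, S.~K. Tavker, D.~Khurana, P.~Netrapalli, and S.~Agarwal.
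Consistent multiclass algorithms for complex metrics and constraints.
arXiv:2210.09695, 2022.

\bibitem[Ramaswamy et~al.(2015)]{R15}
H.~G. Ramaswamy, H.~Narasimhan, and S.~Agarwal.
Consistent classification algorithms for multi-class non-decomposable performance
metrics. arXiv:1501.00287, 2015.

\bibitem[Rockafellar(1970)]{R70}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Schultheis et~al.(2024)]{S24}
E.~Schultheis, W.~Kot{\l}owski, M.~Wydmuch, R.~Babbar, S.~Borman, and K.~Dembczy\'nski.
Consistent algorithms for multi-label classification with macro-at-$k$ metrics.
In \emph{ICLR}, 2024. arXiv:2401.16594.

\end{thebibliography}

\appendix

\section{The optimal classifier for linear metrics}\label{app:linear}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Taking the dot product of \eqref{eq:diff} with $G^j$ gives
$\E[(a_j\eta_j+b_j)(h_j-g_j)]$, and summing over $j$ gives \eqref{eq:linear}. Let
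$u=\topk(s)$ and let $\tau$ be the $k$-th largest entry of $s$. For $v\in\Delta_m^k$, the
entries of $u-v$ sum to zero, so $s\cdot(u-v)=\sum_j(s_j-\tau)(u_j-v_j)$. Every term of
this sum is non-negative. Applying this at each $x$ in \eqref{eq:linear} gives the last
claim.
\end{proof}

\section{The optimal classifier for general metrics}\label{app:optimal}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
The continuous function $\Psi$ attains a maximum on the compact set $\K$, and this maximum
is $\Psi^\star$ because $\CP$ is dense in $\K$. Let $\C^\star\in\K$ be any maximizer and
let $\G=\nabla\Psi(\C^\star)$. Differentiating along segments from $\C^\star$ shows that
$\C^\star$ maximizes $\G\cdot\C$ on the convex set $\K$. Put $g=\topk(s_\G(\eta))$. We
claim that \emph{every maximizer $\M$ of $\G\cdot\C$ on $\K$ equals $\C(g)$}.

Let $\D=\M-\C(g)$, and for $t>0$ let $g_t=\topk(s_{\G+t\D}(\eta))$. By
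Theorem~\ref{thm:linear}, $\C(g_t)$ maximizes $(\G+t\D)\cdot\C$ on $\CP$, and hence on
$\K$. Comparing it with $\M$ gives
\[
t\,\D\cdot(\M-\C(g_t))\le\G\cdot(\C(g_t)-\M)\le0.
\]
All slopes $a_j$ of $\G$ are non-zero, so a tie between two entries of $s_\G(\eta)$
confines $\eta$ to a hyperplane. By Assumption~\ref{as:density} there is almost surely no
tie. At an $x$ without ties, $g_t(x)=g(x)$ for all small $t$. Dominated convergence gives
$\C(g_t)\to\C(g)$ as $t\downarrow0$. Dividing the display by $t$ and passing to the limit
yields $\D\cdot\D\le0$, which proves the claim.

Taking $\M=\C^\star$ shows that $\C^\star=\C(g)\in\CP$. If $h$ maximizes $\G\cdot\C(h)$
over $\Hs$, then $\C(h)$ is a maximizer on $\K$ as well. So $\C(h)=\C(g)=\C^\star$ and
$\Psi(h)=\Psi^\star$.
\end{proof}

\section{Consistency of Frank-Wolfe}\label{app:fw}

We condition on $S_1$ and $h^0$ throughout. Let $w_i=i(i+1)/2$, so that $w_0=0$,
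$w_i\alpha_i=i$ and $w_i(1-\alpha_i)=w_{i-1}$. The one result we quote is the inequality
of \citet{H63}: an average of $n$ i.i.d.\ variables in $[0,1]$ differs from its mean by
more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$.

\subsection{Counting lemma}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The update rule reads $w_if^i=w_{i-1}f^{i-1}+ih^i$. Thus, for $i\ge1$,
\[
nw_i\,\hC(f^i)=\sum_{\ell=1}^i\ell\cdot n\hC(h^\ell).
\]
Each $h^\ell$ is deterministic, so the entries of $n\hC(h^\ell)$ are counts of examples.
The $4m$ entries of $\hC(f^i)$ therefore lie in $\{0,1/q_i,2/q_i,\dots,1\}$, where
$q_i=nw_i\le nT^2$ for $1\le i\le T$, and $q_0=n$. The classifier $h^{i+1}$ is a fixed
function of $\hC(f^i)$, so it has at most $(nT^2+1)^{4m}$ possible values. Let $\F$
consist of $h^0$ and all these values for $0\le i<T$.

The family $\F$ does not depend on $S_2$. Apply Hoeffding's inequality to each of the
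$4m$ entries of $\hC(h)$, for each $h\in\F$. Since
\[
8m|\F|\le16mT(2nT^2)^{4m}\le(2nT)^{9m},
\]
the total failure probability is at most $(2nT)^{9m}e^{-2n\varepsilon^2}=\delta$. Outside
the failure event, $\|\C(h)-\hC(h)\|_1\le4m\varepsilon$ for all $h\in\F$. By the triangle
inequality the same holds for convex combinations of members of $\F$, and so for every
$f^i$.
\end{proof}

\subsection{The regret bound}

\begin{proof}[Proof of Theorem~\ref{thm:fw}]
Assume \eqref{eq:event}. Fix any $h\in\Hs$ and put
\[
r_i=\Psi(h)-\Psi(f^i),\qquad \N_i=\nabla\Psi(\C(f^{i-1})),\qquad
\rho=4L\,\E\|\eta-\heta\|_1+16\beta km\varepsilon.
\]

\emph{The linear step.} By Theorem~\ref{thm:linear}, $s_{\G_i}(\heta)\cdot(h-h^i)\le0$ at
every $x$. The Lipschitz condition gives $\|\G_i\|_\infty\le L$, so the slopes of $\G_i$
satisfy $|a_j|\le4L$. Since $|h_j-h^i_j|\le1$, identity \eqref{eq:linear} gives
\[
\G_i\cdot(\C(h)-\C(h^i))\le\E\big[(s_{\G_i}(\eta)-s_{\G_i}(\heta))\cdot(h-h^i)\big]
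\le4L\,\E\|\eta-\heta\|_1.
\]
Smoothness and \eqref{eq:event} give $\|\N_i-\G_i\|_\infty\le4\beta m\varepsilon$.
Together with \eqref{eq:diam}, this yields
\begin{equation}\label{eq:step}
\N_i\cdot(\C(h)-\C(h^i))\le\rho.
\end{equation}

\emph{The recursion.} Concavity on $\CP$ gives
$r_{i-1}\le\N_i\cdot(\C(h)-\C(f^{i-1}))$. The segment from $\C(f^{i-1})$ to $\C(f^i)$ has
$1$-norm length at most $4k\alpha_i$ by \eqref{eq:diam}. Integrating the gradient along
it, and using smoothness and then \eqref{eq:step}, we obtain
\[
r_{i-1}-r_i\ge\alpha_i\,\N_i\cdot(\C(h^i)-\C(f^{i-1}))-\frac\beta2(4k\alpha_i)^2
\ge\alpha_i(r_{i-1}-\rho)-8\beta k^2\alpha_i^2.
\]
Multiply by $w_i$. As $w_i\alpha_i^2=i\alpha_i\le2$, the result is
\[
w_ir_i\le w_{i-1}r_{i-1}+i\rho+16\beta k^2.
\]
Summing over $i=1,\dots,T$ and dividing by $w_T$ gives $r_T\le\rho+32\beta k^2/(T+1)$.
The supremum over $h$ is \eqref{eq:explicit}.

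For \eqref{eq:original}, take $T=\kappa n$ and $m,n\ge2$ (if $m=1$, there is only one
classifier). We have $k\le m$ and $\log(2nT)=\log(2\kappa)+2\log n$, and the last term of
\eqref{eq:explicit} is at most $32\beta m^2/(\kappa n)$. So the middle term of
\eqref{eq:original} covers both of the last two terms of \eqref{eq:explicit}.
\end{proof}

\section{Remarks on the number of iterations}

The proofs above are complete and do not use this appendix. It records what happens if
$\kappa$ is allowed to vary with $n$.

\paragraph{Very few iterations.}
The bound \eqref{eq:original} cannot hold uniformly as $\kappa\to0$, and the factor $k^2$
in \eqref{eq:explicit} cannot be replaced by a constant multiple of $m$. Take $m=2k$ and
$y\equiv\heta\equiv(1,\dots,1)$, and let
\[
\Psi(\C)=\frac\beta2\big(m^2-\lambda(\C)^2\big),\qquad
\lambda(\C)=\sum_{j\le k}(C^j_{11}-C^j_{10})-\sum_{j>k}(C^j_{11}-C^j_{10}).
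\]
This metric is non-negative, concave, Lipschitz and $\beta$-smooth. If $h^0$ predicts the
first $k$ labels, then $f^1$ predicts the last $k$ and has $\lambda=-m$. The classifier
$h\equiv(\frac12,\dots,\frac12)$ has $\lambda=0$. For $T=1$ and every $n$, the regret is
thus $\beta m^2/2$, which exceeds $8\beta m/3$ when $m\ge6$. The numerator $8\beta m$ in
\citet{S24} comes from bounding the squared $1$-norm diameter of $\CP$ by $4m$, whereas
here it equals $4m^2$. For fixed $\kappa$ the middle term absorbs the difference, so
their theorem stands.

\paragraph{Very many iterations.}
For $\kappa\ge1$, our middle term depends on $\kappa$ only through $\log(2\kappa)$, a
logarithmic factor of the kind that $\widetilde{\mathcal{O}}$ suppresses. If ties are
broken by a fixed order of the labels, even this factor can be removed by a classical
count.

A list of $N$ linear forms on $\R^d$ has at most $(2N+1)^d$ sign patterns in
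$\{-,0,+\}^N$. Indeed, a new non-zero form splits an existing convex sign region only if
its kernel meets the region, and then into at most three parts. The maximal number of
patterns thus satisfies $p(N,d)\le p(N-1,d)+2p(N-1,d-1)$ with $p(0,d)=p(N,0)=1$, and the
bound follows by induction. On $n$ instances, an affine top-$k$ rule is determined by the
signs of $n\binom m2$ score differences, which are linear in $(a,b)\in\R^{2m}$. So these
rules, together with $h^0$, make at most $Q=2(nm^2)^{2m}$ different sequences of
predictions.

The Vapnik--Chervonenkis inequality \citep[Theorem~12.5]{DGL96} states that if a class of
events cuts at most $Q$ subsets from any $n$ points, then with probability at least
$1-8Qe^{-n\varepsilon^2/32}$ all its empirical frequencies are within $\varepsilon$ of
their probabilities. Apply it to the events $\{y_j=u,\ h_j(x)=v\}$, $h\in\F$, for each of
the $4m$ triples $(j,u,v)$. This gives \eqref{eq:event}, and hence \eqref{eq:explicit},
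with $\varepsilon=\sqrt{32\log(32mQ/\delta)/n}$, which does not depend on $T$.

\end{document}
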